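# Boosting for Reinforcement Learning at the Supervised Rate: Damped Policy Iteration and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting for reinforcement learning (RL) builds a near-optimal policy from a weak learner, which recovers only an $\alpha$ fraction of the best policy's advantage over random play. With a supervised weak learner, the best known boosters need $\alpha^{-3}\epsilon^{-4}$ episodes in the episodic model and $\alpha^{-3}\epsilon^{-5}$ in the restart model. We show that $\tilde O(\log|\mathcal W|/(\alpha^2\epsilon^2))$ episodes suffice in both models, in polynomial time, where $\mathcal W$ is the base class. We prove a matching lower bound, and obtain the same rate for online weak learners. The approximation term in our guarantee is within a factor $1+c$ of the usual one, for any fixed $c>0$. The main tool is a damped form of policy iteration. It keeps the stationary policies and the weak coverage requirement of Conservative Policy Iteration, but solves only $\mathrm{polylog}(1/\epsilon)$ supervised problems instead of $\mathrm{poly}(1/\epsilon)$.

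## 1 Introduction

When a Markov decision process (MDP) has too many states to enumerate, an agent must generalize between them. A classical way to do so is to reduce RL to a sequence of supervised problems. Each problem asks for a policy that is nearly greedy with respect to the current action values.

**Boosting for RL:** Brukhim, Hazan and Singh (2022) showed that these problems need not be solved accurately. A weak learner with edge $\alpha$ is enough, and the number of episodes does not depend on the number of states. Their bounds are $\alpha^{-4}\epsilon^{-5}$ in the episodic model and $\alpha^{-4}\epsilon^{-6}$ in the restart model. Ghai and Singh (2024) saved a factor $1/(\alpha\epsilon)$ for two actions. In contrast, agnostic boosting for classification is possible at the rate $\alpha^{-2}\epsilon^{-2}$ (da Cunha et al. 2025).

**The cost of conservative updates:** These RL boosters use Conservative Policy Iteration (CPI; Kakade and Langford 2002) as their outer loop. CPI mixes each new greedy policy into the current one. The mixture may reach states on which the greedy policy was never trained, so the analysis requires a step size of order $\epsilon$. This leads to $1/\epsilon$ or $1/\epsilon^2$ supervised problems, each with fresh data. An optimal supervised booster alone therefore does not answer the following question:

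> ***Can reinforcement learning be boosted at the statistical rate of supervised learning?***

We show that it can. Our update damps the step at each state when the proposed action currently has small probability. Consecutive policies then have nearly the same state distribution in a multiplicative sense, and the step size need only be logarithmically small in $\epsilon$.

Sections 2 and 3 give the setting. Section 4 introduces the update, and Section 5 analyzes it with an arbitrary approximate greedy oracle. Section 6 implements that oracle with a weak learner. Our contributions are:

- A reduction from RL to $O(\log^4(1/\epsilon))$ on-policy supervised problems, with the guarantee of CPI up to a factor $1+c$.
- A polynomial-time booster that uses $\tilde O(\alpha^{-2}\epsilon^{-2})$ episodes. It covers both access models, both types of weak learner, and any number of actions.
- A lower bound showing that the dependence on $\alpha$, $\epsilon$, $\log|\mathcal W|$ and the restart coverage coefficient is optimal up to logarithms.

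## 2 Weak Learners in Supervised Learning

Let $\mathcal S$ be a finite state space of arbitrary size, and let there be $A\ge2$ actions. A policy maps each state $s$ to a distribution $\pi(s)=\pi(\cdot|s)$ over actions. We write $\mathbf u$ for the uniform distribution over actions. An example is a pair $(s,\ell)$ with a gain vector $\ell\in[0,1]^A$.

Fix a closed benchmark class $\Pi$ of policies and an edge $\alpha\in(0,1]$. Following Brukhim, Hazan and Singh (2022), we consider two types of weak learner.

(a) **The supervised case.** The learner receives $n_0(\epsilon_0,\delta_0)$ independent examples from any distribution. With probability at least $1-\delta_0$, it returns a policy $h$ in a finite base class $\mathcal W$ such that
$$\mathbb E\langle \ell,h(s)\rangle\ \ge\ \alpha\max_{\pi\in\Pi}\mathbb E\langle \ell,\pi(s)\rangle+(1-\alpha)\,\mathbb E\langle \ell,\mathbf u\rangle-\epsilon_0 .$$

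(b) **The online case.** The learner outputs a policy $h_i$ before seeing example $i$. For some $w\ge 0$ and every sequence of $n$ examples,
$$\sum_i\langle \ell_i,h_i(s_i)\rangle\ \ge\ \alpha\max_{\pi\in\Pi}\sum_i\langle \ell_i,\pi(s_i)\rangle+(1-\alpha)\sum_i\langle \ell_i,\mathbf u\rangle-\sqrt{wn}.$$

Define the *lift* of $h$ by $\hat h=\mathbf u+(h-\mathbf u)/\alpha$. Both conditions say that the lift competes with $\Pi$, with the error divided by $\alpha$. The entries of $\hat h(s)$ sum to one but may be negative. Let $z_+$ and $z_-$ be the positive and negative parts of a vector $z$. Since $h(s)-\mathbf u$ is orthogonal to $\mathbf u$ and $h\ge 0$,
$$\|\hat h(s)\|_2\le1/\alpha,\qquad \|\hat h(s)_-\|_1\le1/\alpha .\tag{1}$$

## 3 Preliminaries and Notations

We consider an unknown discounted MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and start distribution $\rho$. Let $H=1/(1-\gamma)$. For a stationary policy $\pi$, let $P^\pi$ be its transition matrix and let $V^\pi,Q^\pi\in[0,H]$ be its value functions. Distributions are row vectors, and inequalities between vectors hold entrywise. Define
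$$R^\pi=(I-\gamma P^\pi)^{-1},\qquad d_\nu^\pi=\nu R^\pi/H .$$
Let $\pi^*$ be optimal from every state, with value $V^*$ and transition matrix $P^*$. Put $d^*=d^{\pi^*}_\rho$. The goal is to minimize $\Delta(\pi)=\rho(V^*-V^\pi)$.

The agent learns only by running episodes whose first state is drawn from a distribution $\nu$. The *greedy error* of a policy $g$ at $\pi$ is
$$\mathrm{err}(g;\pi)=\mathbb E_{s\sim d^\pi_\nu}\Big[\max_aQ^\pi(s,a)-\langle Q^\pi(s,\cdot),g(s)\rangle\Big].$$
As in earlier work on boosting, the structural quantities refer to a class $\mathbb P$ containing all policies that the algorithm can produce as iterates. The *completeness error* is
$$\mathcal E=\sup_{\pi\in\mathbb P}\min_{g\in\Pi}\mathrm{err}(g;\pi).$$

**Assumption 1 (Coverage).** One of the following holds, with a known constant.

1. *(Episodic)* $\nu=\rho$, and $d^*\le C\,d^\pi_\rho$ for all $\pi\in\mathbb P$. We set $M=C$.
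2. *(Restart)* $d^*\le D\,\nu$. We set $M=DH$.

In this notation, the guarantee of CPI and of the earlier boosters is $\Delta\le MH\mathcal E+\epsilon$. The notation $\tilde O$ hides logarithms of $A,H,M,1/\alpha,1/\epsilon,1/c$ and $1/\delta$. When quoting only rates, we also suppress polynomial factors in $A,H,M$ and $1/c$.

## 4 A Damped Policy Update

Let $g_k$ be an approximately greedy policy at $\pi_k$. Given a step size $\theta$, a damping level $\zeta$ and a small exploration level $\xi$, define
$$\tilde g_k(a|s)=g_k(a|s)\,\frac{\pi_k(a|s)}{\pi_k(a|s)+\zeta},\qquad m_k(s)=\sum_a\tilde g_k(a|s),$$
$$\pi_{k+1}(s)=\big(1-\theta m_k(s)\big)\pi_k(s)+\theta\big[(1-\xi)\tilde g_k(s)+\xi\, m_k(s)\,\mathbf u\big].\tag{2}$$
Without damping and exploration, this is the CPI update. With damping, the effective step at $s$ is $\theta m_k(s)$, which can be far smaller than $\theta$.

For $c\in(0,1]$ and $\xi\in(0,\frac12]$, we use the parameters
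$$L=\log\frac{2A}{\xi},\quad N=\lceil2HL\rceil,\quad x=\frac c{12},\quad \eta=\frac xN,\quad \zeta=\frac{\kappa}{4AL},\quad\theta=\eta\zeta .\tag{3}$$
Here $\kappa=\eta$ in the episodic model and $\kappa=x$ in the restart model. All of these depend on $\xi$ only through $L$.

**Proposition 1 (Bounded Ratios and Bounded Lag).** Let $\pi_0\equiv\mathbf u$ and let $g_0,g_1,\dots$ be arbitrary policies. For all $k$:

1. $\xi/A\le\pi_{k+1}\le(1+\eta)\pi_k$.
2. The function $\phi_k(s)=4\zeta\sum_a\log(1/\pi_k(a|s))$ takes values in $[0,\kappa]$, and
$$\theta m_k\ \ge\ (1-\kappa)\theta+\phi_{k+1}-\phi_k .$$

The proof is in Appendix A. By the first claim, an error that is small under $\pi_k$ remains small under $\pi_{k+1}$. By the second, damping costs little in total. Whenever it shortens a step, some rare action has its probability multiplied, and this cannot happen too often.

## 5 Damped Policy Iteration

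We first analyze the update with an abstract greedy oracle. Nothing is assumed about the oracle's output beyond its average on-policy error.

**Algorithm 1: Damped Policy Iteration**

1. Set the parameters by (3) and let $\pi_0\equiv\mathbf u$.
2. Let $K=\lceil2CL/\theta\rceil$ in the episodic model and $K=\lceil2L/(\theta\eta)\rceil$ in the restart model.
3. For $k=0,\dots,K-1$, obtain $g_k=\mathrm{Greedy}(\pi_k)$ and define $\pi_{k+1}$ by (2).
4. In the episodic model, return $\hat\pi=\pi_K$. In the restart model, return $\hat\pi=\pi_{\hat k}$, where $\Pr(\hat k=k)\propto(1-\theta\eta/2)^{-k}$ for $0\le k<K$.

The policies are stored implicitly. To evaluate $\pi_k(s)$, one runs (2) at the single state $s$.

**Theorem 2 (Convergence Rate: Damped Policy Iteration).** Let Assumption 1 hold, and suppose $\mathrm{err}(g_k;\pi_k)\le\beta$ for all $k<K$.

1. *(Episodic)* $K=O(CAH^2L^4/c^2)$, and
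$$\Delta(\hat\pi)\le(1+c)\,CH\,(\beta+4\xi H).$$
2. *(Restart)* $K=O(AH^2L^4/c^3)$, and
$$\mathbb E_{\hat k}\,\Delta(\hat\pi)\le(1+c)\,DH^2(\beta+4\xi H).$$
The last iterate satisfies $\Delta(\pi_K)\le(3/\eta)\,DH^2(\beta+4\xi H)$.

The proof is in Appendix B. Since $K$ is polylogarithmic in $1/\xi$, the term $4\xi H$ can be made negligible at little cost. Any supervised method for the greedy step thus gives an RL method with the same dependence on $\epsilon$, up to logarithms.

## 6 Sample-Based Boosting

### 6.1 Warm Up: Boosting One Greedy Step

One episode yields one example, as follows. Draw $t,t'$ independently with $\Pr(t=j)=\Pr(t'=j)=(1-\gamma)\gamma^j$. Follow $\pi$ from $\nu$, except for a uniformly random action $a$ at time $t$. Let $s$ be the state at time $t$, and let $Z$ be $H$ times the reward at time $t+t'$. Set $q=AZ\mathbf e_a$, where $\mathbf e_a$ is the $a$-th basis vector.

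Then $s\sim d_\nu^\pi$ and $\mathbb E[q\mid s]=Q^\pi(s,\cdot)$. The expected episode length is at most $2H$. For a vector $z$ whose entries sum to one, let $\Gamma(z)=z_+/\|z_+\|_1$.

**Algorithm 2: $\mathrm{Greedy}(\pi)$ with accuracy $\epsilon'\in(0,1]$ and failure probability $\delta'$**

1. Draw $n$ examples $(s_i,q_i)$. Set $J=\lceil16AH^2/(\alpha\epsilon')^2\rceil$, $\lambda=\alpha H\sqrt{A/J}$ and $p_{i,1}=0\in\mathbb R^A$.
2. For $j=1,\dots,J$, let $\ell_{i,j}=(q_i+p_{i,j})/(2AH)$ and do the following.
   - *(Supervised)* Run the weak learner on the uniform distribution over $\{(s_i,\ell_{i,j})\}_{i\le n}$, with $\epsilon_0=\alpha\epsilon'/(8AH)$ and $\delta_0=\delta'/(4J)$. Let $h_{i,j}$ be its output, the same for all $i$.
   - *(Online)* Run a new copy of the weak learner on the sequence $(s_i,\ell_{i,j})_{i\le n}$. Let $h_{i,j}$ be its policy before example $i$.
   - In either case, let $p_{i,j+1}$ be the projection of $p_{i,j}-\lambda\hat h_{i,j}(s_i)$ onto $[0,H]^A$.
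3. Let $f_i=\frac1J\sum_j\hat h_{i,j}$ and return $g=\frac1n\sum_i\Gamma\circ f_i$.

The weak learner only resamples the $n$ stored examples. Hence $n_0$ affects the running time but not the number of episodes.

**Proposition 3 (Weak to Greedy).** With probability at least $1-\delta'$, Algorithm 2 returns $g$ with
$$\mathrm{err}(g;\pi)\le\min_{g'\in\Pi}\mathrm{err}(g';\pi)+\epsilon',$$
provided that:

1. *(Supervised)* $n\ge484\,AH^2\log(4|\mathcal W|/\delta')/(\alpha\epsilon')^2$;
2. *(Online)* $n\ge88\,A^2H^2\big(w+\log(1/\delta')\big)/(\alpha\epsilon')^2$.

The proof is in Appendix C. In the supervised case, the sample size is governed by the convex hull of the lifted base class, so it does not grow with the ensemble size $J$.

### 6.2 Boosting for RL

We now use Algorithm 2 as the oracle of Algorithm 1.

**Theorem 4 (Sample Complexity: Boosting for RL).** Let Assumption 1 hold and let $\epsilon,c,\delta\in(0,1]$. Run Algorithms 1 and 2 with
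$$\epsilon'=\frac{\epsilon}{4MH},\qquad \xi=\frac{\epsilon'}{4H},\qquad \delta'=\frac{\delta}{K},$$
and the smallest $n$ allowed by Proposition 3. With probability at least $1-\delta$,
$$\Delta(\hat\pi)\le(1+c)\,MH\,\mathcal E+\epsilon ,$$
where in the restart model the left side is averaged over $\hat k$. With a supervised weak learner, the number of episodes is:

1. *(Episodic)* $\displaystyle\tilde O\Big(\frac{A^2C^3H^6\log(2|\mathcal W|)}{c^2\,\alpha^2\epsilon^2}\Big)$;
2. *(Restart)* $\displaystyle\tilde O\Big(\frac{A^2D^2H^8\log(2|\mathcal W|)}{c^3\,\alpha^2\epsilon^2}\Big)$.

With an online weak learner, $\log(2|\mathcal W|)$ is replaced by $A(1+w)$. The algorithm makes $KJ$ calls to the weak learner. Its other work, including evaluations of weak policies, is polynomial in $K,J,n,n_0,A,H$ in expectation.

These rates cannot be improved, even when $\mathcal E=0$.

**Theorem 5 (Lower Bound).** Let $A=2$, $\gamma=\frac12$, $\alpha\in(0,1]$ and $\epsilon\in(0,\frac1{18}]$, and let $D\ge2$ be an integer. There are classes $\Pi$ and $\mathcal W$, with $|\mathcal W|$ arbitrarily large, that admit both types of weak learner (with $w=\log|\mathcal W|$) and have the following property. Any algorithm that achieves $\mathbb E\Delta(\hat\pi)\le\epsilon$ on every restart instance with coverage $D$ and $\mathcal E=0$ needs at least
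$$\frac{D^2\log|\mathcal W|}{432\,\alpha^2\epsilon^2\log(2/\alpha^2)}$$
episodes. In the episodic model with $C=2$, the same holds with $D^2$ replaced by $1$.

Theorem 4 is proved in Appendix C and Theorem 5 in Appendix D. Table 1 compares the rates.

| Method | Weak learner | Episodic | Restart |
|---|---|---|---|
| Brukhim, Hazan and Singh (2022) | supervised | $\alpha^{-4}\epsilon^{-5}$ | $\alpha^{-4}\epsilon^{-6}$ |
| Ghai and Singh (2024), two actions | supervised | $\alpha^{-3}\epsilon^{-4}$ | $\alpha^{-3}\epsilon^{-5}$ |
| Brukhim, Hazan and Singh (2022) | online | $\alpha^{-2}\epsilon^{-3}$ | $\alpha^{-2}\epsilon^{-4}$ |
| **Theorem 4** | either | $\alpha^{-2}\epsilon^{-2}$ | $\alpha^{-2}\epsilon^{-2}$ |
| **Theorem 5 (lower bound)** | either | $\alpha^{-2}\epsilon^{-2}$ | $\alpha^{-2}\epsilon^{-2}$ |

*Table 1: Number of episodes as a function of the edge and the accuracy, up to logarithms, for fixed $c$.*

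**Remark 1 (The Factor $1+c$).** If $MH\mathcal E=O(\epsilon)$, and in particular if $\mathcal E=0$, a constant $c$ gives the usual guarantee $MH\mathcal E+O(\epsilon)$ at the optimal rate. For larger $\mathcal E$, we do not obtain leading constant one at that rate. Taking $c=\epsilon/H$ gives $MH\mathcal E+2\epsilon$ for every $\mathcal E$, because the bound is trivial when $MH\mathcal E>H$. The rates then become $\alpha^{-2}\epsilon^{-4}$ and $\alpha^{-2}\epsilon^{-5}$, which still improve on the earlier supervised rates.

**Remark 2 (Comparing the Assumptions).** Our iterates mix the boosted policies with state-dependent weights, so our class $\mathbb P$ differs from those of earlier boosters. The conditions coincide when they are imposed on all stationary policies. In the supervised case we measure complexity by the size of the base class, as Ghai and Singh (2024) do. The online case places no restriction on the weak policies.

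## 7 Related Works

The problem and both weak learning conditions are due to Brukhim, Hazan and Singh (2022). Ghai and Singh (2024) improved the inner booster by reusing samples. They later reduced the number of reward-labelled episodes by adding reward-free ones (Ghai and Singh 2025).

Algorithm 2 adapts the boosters of Brukhim et al. (2020) and Hazan and Singh (2021), from which we take the lift, the per-example gradient descent and the penalty for leaving the simplex. Controlling an ensemble through the convex hull of its base class is classical (Koltchinskii and Panchenko 2002), and we claim no priority for the supervised step by itself. The Hadamard classes in our lower bound follow Alon et al. (2021). A lower bound of order $\alpha^{-2}\epsilon^{-2}$ for classification appears in da Cunha et al. (2025).

Scherrer (2014) compared approximate policy iteration schemes. Among those with stationary policies, the schemes with logarithmically many iterations need coverage of all policies. CPI needs coverage of $\pi^*$ only, but its iteration bound is polynomial. Policy Search by Dynamic Programming (Bagnell et al. 2003) has both advantages. However, it requires restarts, returns a non-stationary policy, and needs completeness for the values of non-stationary policies. To our knowledge, Theorem 2 is the first polylogarithmic bound under the conditions of CPI.

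Under variational gradient dominance, Sherman, Koren and Mansour (2025) proved an $O(1/K)$ rate for CPI. Linear rates are known for tabular methods (Bhandari and Russo 2021; Xiao 2022), and for function approximation under further concentrability assumptions (Alfano, Yuan and Rebeschini 2023). Cesani, Papini and Restelli (2026) study the $\epsilon^{-2}$ rate for smoothly parametrized, gradient-dominated policies, without weak learners.

Several ingredients of our update and its analysis have precedents. State-dependent mixing weights appear in Pirotta et al. (2013), and limits on probability ratios in Schulman et al. (2017). The factor $\pi/(\pi+\zeta)$ is familiar from implicit exploration (Kocák et al. 2014). Integrating a state-wise inequality against the occupancy of $\pi^*$ goes back to Even-Dar, Kakade and Mansour (2009). Shani, Efroni and Mannor (2020) used this technique in the restart model to avoid improvement arguments, and we use it in Appendix B.

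## 8 Conclusions and Future Work

Boosting for RL has the same dependence on the edge, the accuracy and the base class as boosting for classification. The additional powers of $1/\epsilon$ caused by the outer loop disappear once probabilities are only allowed to grow multiplicatively.

We have not determined the optimal dependence on $A$, $H$ or $C$. It also remains to decide whether the factor $1+c$ can be removed at the optimal rate.

## Appendix A: Properties of the Damped Update

The choices in (3) give $L\ge2$, $\kappa\le x\le\frac1{12}$ and $\theta\le\eta\le\min\{x,\frac1{24H}\}$. Also $C,D\ge1$.

### A.1 Proof of Proposition 1

The bracket in (2) has total mass $m_k(s)\le1$, and each of its entries is at least $\xi m_k(s)/A$. By induction, every $\pi_k$ is a policy with $\pi_k\ge\xi/A$. This also gives $0\le\phi_k\le4\zeta AL=\kappa$.

Fix $s$ and omit it from the notation. Let
$$y_a=\frac{\theta(1-\xi)g_k(a)}{\pi_k(a)+\zeta}\in[0,\eta].$$
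By (2),
$$\frac{\pi_{k+1}(a)}{\pi_k(a)}=1+y_a-\theta m_k\Big(1-\frac{\xi}{A\pi_k(a)}\Big)\in[\,1+y_a-\theta,\ 1+y_a\,].$$
The upper endpoint proves the first claim. The lower endpoint is at least $(1+y_a)(1-\theta)$, so its logarithm is at least $y_a/2-2\theta$.

Since $1-m_k=\zeta\sum_ag_k(a)/(\pi_k(a)+\zeta)$ and $\xi\le\frac12$, we have $\sum_ay_a\ge\theta(1-m_k)/(2\zeta)$. Therefore
$$\phi_k-\phi_{k+1}=4\zeta\sum_a\log\frac{\pi_{k+1}(a)}{\pi_k(a)}\ \ge\ \theta(1-m_k)-8A\zeta\theta .$$
The second claim follows because $8A\zeta=2\kappa/L\le\kappa$. ∎

### A.2 Change of Measure

**Lemma 6.** For probability vectors $\sigma_0,\sigma_1,\dots$ and any function $f\ge0$,
$$\frac1H\sum_{t\ge0}\gamma^t(1+\eta)^t\sigma_tf\ \le\ \frac{e^x}H\sum_{t\ge0}\gamma^t\sigma_tf+\xi\|f\|_\infty .$$
In particular, $d_\nu^{\pi_{k+1}}f\le e^xd_\nu^{\pi_k}f+\xi\|f\|_\infty$.

*Proof.* For $t<N$ we have $(1+\eta)^t\le e^x$. Since $\gamma(1+\eta)\le1-\frac1{2H}$, the terms with $t\ge N$ contribute at most $2e^{-N/(2H)}\|f\|_\infty\le\xi\|f\|_\infty$. For the last statement, Proposition 1 gives $P^{\pi_{k+1}}\le(1+\eta)P^{\pi_k}$, and we take $\sigma_t=\nu(P^{\pi_k})^t$. ∎

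## Appendix B: Damped Policy Iteration

### B.1 The Fundamental Inequality

Write $V^k,Q^k,R^k,d^k$ for $V^{\pi_k},Q^{\pi_k},R^{\pi_k},d_\nu^{\pi_k}$. Define the following functions of the state:
$$U_k=V^*-V^k,\qquad G_k=\max_aQ^k(\cdot,a)-V^k,$$
$$B_k=\big[(I-\gamma P^*)U_k\big]_+,\qquad F_k=\phi_kB_k .$$
Let $\Delta_k=\rho U_k$. We have $U_k\ge0$, and the Bellman equation gives $(I-\gamma P^*)U_k=\langle Q^k,\pi^*\rangle-V^k$. Hence
$$0\le B_k\le\min\{G_k,U_k\},\qquad0\le F_k\le\kappa B_k .\tag{4}$$

Let $e_k=\max_aQ^k(\cdot,a)-\langle Q^k,g_k\rangle\in[0,H]$, so that $d^ke_k\le\beta$. Define
$$\tilde e_k(s)=\sum_a\Big[(1-\xi)\tilde g_k(a|s)+\frac{\xi m_k(s)}A\Big]\Big(\max_{a'}Q^k(s,a')-Q^k(s,a)\Big).$$
Since $\tilde g_k\le g_k$, we have $0\le\tilde e_k\le\min\{H,\ e_k+\xi H\}$. By (2),
$$\langle Q^k,\pi_{k+1}\rangle-V^k=\theta(m_kG_k-\tilde e_k).$$
The value difference identity (Appendix E) now splits the change in value into progress and error:
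$$U_k-U_{k+1}=X_k-Y_k,\qquad X_k=\theta R^{k+1}(m_kG_k),\qquad Y_k=\theta R^{k+1}\tilde e_k .\tag{5}$$
Here $X_k\ge\theta m_kG_k\ge0$ and $0\le Y_k\le\theta H^2$. By Lemma 6,
$$\nu Y_k=\theta H\,d^{k+1}\tilde e_k\le\theta H(e^x\beta+2\xi H).\tag{6}$$
Unlike the corresponding bound for CPI, (6) has no additive term of order $\theta^2$.

**Lemma 7 (Fundamental Inequality).** At every state,
$$\theta m_kG_k\ \ge\ (1-\kappa)\theta B_k+F_{k+1}-F_k-\kappa\,(Y_k+\gamma P^*X_k).$$

*Proof.* By (4) and Proposition 1,
$$\theta m_kG_k\ge\theta m_kB_k\ge(1-\kappa)\theta B_k+F_{k+1}-F_k-\phi_{k+1}(B_{k+1}-B_k).$$
By (5), $(I-\gamma P^*)(U_{k+1}-U_k)\le Y_k+\gamma P^*X_k$. The right side is nonnegative, so it also bounds $B_{k+1}-B_k$. It remains to use $0\le\phi_{k+1}\le\kappa$. ∎

### B.2 Proof of Theorem 2

The bounds on $K$ follow by substituting (3). Below we use $1-x\ge e^{-2x}$, $1+2x\le e^{2x}$ and $e^{7x}\le1+c$.

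**The episodic case.** Here $\nu=\rho$ and $\kappa=\eta=x/N$. Coverage gives
$$\rho X_k=H\,d^{k+1}(\theta m_kG_k)\ge\frac HC\,d^*(\theta m_kG_k).$$
Apply Lemma 7 and use $\gamma d^*P^*\le d^*$ to get
$$\rho X_k\ge\frac HC\Big[(1-x)\theta\,d^*B_k+d^*F_{k+1}-d^*F_k\Big]-\frac{\eta H}C\,d^*(X_k+Y_k).\tag{7}$$

To bound the last term, note that $t+1\le N+(t+1-N)_+$. For any $\pi$ and $f\ge0$, this gives
$$d_\rho^\pi R^\pi f=\frac1H\sum_{t\ge0}(t+1)\gamma^t\rho(P^\pi)^tf\le\frac NH\,\rho R^\pi f+H\gamma^N\|f\|_\infty .$$
Take $\pi=\pi_{k+1}$ and $f=\theta(m_kG_k+\tilde e_k)\le2\theta H$. Using $d^*\le Cd^{k+1}$, $\gamma^N\le\xi$ and $2\eta H\le1$, we obtain
$$\frac{\eta H}C\,d^*(X_k+Y_k)\le x\,\rho(X_k+Y_k)+\theta\xi H^2 .\tag{8}$$

Define the potential $\Lambda_k=(1+x)\Delta_k+\frac HCd^*F_k$. Combining (5), (7) and (8),
$$\Lambda_{k+1}\le\Lambda_k-\frac{(1-x)\theta}C\,H\,d^*B_k+(1+2x)\rho Y_k+\theta\xi H^2 .$$
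Since $Hd^*(I-\gamma P^*)=\rho$, we have $\Delta_k\le Hd^*B_k$. Together with (4), this gives
$$\Delta_k\le\Lambda_k\le(1+2x)H\,d^*B_k\le2H^2 .$$
Using this and (6),
$$\Lambda_{k+1}\le\Big(1-\frac{\theta e^{-4x}}C\Big)\Lambda_k+e^{3x}\theta H(\beta+3\xi H).$$
We have $e^{-4x}\ge\frac12$ and $K\ge2CL/\theta$. Unrolling the recursion yields
$$\Delta_K\le2H^2e^{-L}+e^{7x}CH(\beta+3\xi H)\le(1+c)\,CH(\beta+4\xi H).$$

**The restart case.** Here $\kappa=x$. We use the occupancy of $\pi^*$ at a slightly larger discount:
$$\mu=\frac1H\sum_{t\ge0}\gamma^t(1+\eta)^t\rho(P^*)^t .$$
Its total mass is at most $2$, and $\mu=\rho/H+\gamma(1+\eta)\mu P^*$. Consequently,
$$\gamma\mu P^*\le\mu,\qquad \mu B_k\ge\mu(I-\gamma P^*)U_k=\frac{\eta\,\mu U_k+\Delta_k/H}{1+\eta}.\tag{9}$$
Lemma 6, coverage and (6) give
$$\mu Y_k\le e^xd^*Y_k+\xi\theta H^2\le e^{2x}D\,\theta H(\beta+3\xi H).\tag{10}$$

Integrate Lemma 7 against $\mu$, using $X_k\ge\theta m_kG_k$ and the first part of (9):
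$$(1+x)\mu X_k\ge(1-x)\theta\,\mu B_k+\mu F_{k+1}-\mu F_k-x\,\mu Y_k .$$
Now let $\Lambda_k=(1+x)\mu U_k+\mu F_k$. By (4),
$$\mu U_k\le\Lambda_k\le(1+2x)\mu U_k\le3H .$$
By (5) and the integrated inequality,
$$\Lambda_{k+1}\le\Lambda_k-(1-x)\theta\,\mu B_k+(1+2x)\mu Y_k .$$
Put $\tau=\theta\eta/2$. We have $(1-x)/(1+\eta)\ge e^{-3x}$ and $e^{-5x}\ge\frac12$, so (9) and (10) imply
$$\Lambda_{k+1}+\frac{\theta e^{-3x}}H\Delta_k\le(1-\tau)\Lambda_k+e^{4x}D\,\theta H(\beta+3\xi H).$$

Multiply by $(1-\tau)^{K-1-k}$ and sum over $k<K$. Let $T$ be the sum of these weights. Since $(1-\tau)^K\le e^{-L}\le\xi\le\frac12$, we have $1/(\theta\eta)\le T\le2/(\theta\eta)$, and
$$\Lambda_K+\frac{\theta e^{-3x}T}H\,\mathbb E_{\hat k}\Delta_{\hat k}\le3H\xi+e^{4x}TD\,\theta H(\beta+3\xi H).\tag{11}$$
Dropping $\Lambda_K\ge0$ and using $H/(\theta T)\le H\eta\le\frac1{24}$ gives
$$\mathbb E_{\hat k}\Delta_{\hat k}\le e^{7x}DH^2(\beta+4\xi H).$$

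For the last iterate, drop the second term on the left of (11) instead. Since $\mu\ge\rho/H$, we have $\Delta_K\le H\Lambda_K$. The claim follows from $T\le2/(\theta\eta)$ and $2e^{4x}\le3$. ∎

## Appendix C: Sample-Based Boosting

### C.1 A Penalized Objective

For $z,q\in\mathbb R^A$, define
$$\Phi(z;q)=\min_{p\in[0,H]^A}\langle q+p,z\rangle=\langle q,z\rangle-H\|z_-\|_1 .$$
Suppose the entries of $z$ sum to one and $Q\in[0,H]^A$. Then
$$\langle Q,z\rangle\le\langle Q,z_+\rangle=(1+\|z_-\|_1)\langle Q,\Gamma(z)\rangle,$$
so $\Phi(z;Q)\le\langle Q,\Gamma(z)\rangle$. Since $\Phi$ is affine in $q$, every fixed function $f$ whose values sum to one satisfies
$$\mathbb E\,\Phi(f(s);q)\le\mathbb E\langle Q^\pi(s,\cdot),\Gamma(f(s))\rangle .\tag{12}$$

**Lemma 8 (Empirical Guarantee).** In the supervised case, suppose all $J$ calls to the weak learner succeed. In the online case, put $\epsilon_0=\sqrt{w/n}$. Then for every $\pi^\circ\in\Pi$,
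$$\frac1n\sum_i\Phi(f_i(s_i);q_i)\ge\frac1n\sum_i\langle q_i,\pi^\circ(s_i)\rangle-\frac{\epsilon'}4-\frac{2AH\epsilon_0}\alpha .$$

*Proof.* For fixed $i$, the sequence $(p_{i,j})_j$ is online gradient descent on $[0,H]^A$. By (1), its gradients have norm at most $1/\alpha$. Its average regret is therefore at most $(H/\alpha)\sqrt{A/J}\le\epsilon'/4$. That is,
$$\Phi(f_i(s_i);q_i)\ge\frac1J\sum_j\langle q_i+p_{i,j},\hat h_{i,j}(s_i)\rangle-\frac{\epsilon'}4 .$$
For fixed $j$, the gains $\ell_{i,j}$ lie in $[0,1]^A$. The weak learning condition and $p_{i,j}\ge0$ give
$$\frac1n\sum_i\langle q_i+p_{i,j},\hat h_{i,j}(s_i)\rangle\ge\frac1n\sum_i\langle q_i,\pi^\circ(s_i)\rangle-\frac{2AH\epsilon_0}\alpha .$$
Average the first inequality over $i$ and the second over $j$. ∎

### C.2 Proof of Proposition 3

Let $\pi^\circ$ minimize $\mathrm{err}(\cdot\,;\pi)$ over $\Pi$. We must show that $\mathbb E\langle Q^\pi(s,\cdot),g(s)-\pi^\circ(s)\rangle\ge-\epsilon'$.

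**The supervised case.** All the $f_i$ equal a single $f$ in $\mathcal F=\mathrm{conv}\{\hat h:h\in\mathcal W\}$. Let
$$\iota=\log(4|\mathcal W|/\delta'),\qquad t=\frac H\alpha\sqrt{\frac{A\iota}n}\le\frac{\epsilon'}{22}.$$
Note that $n\ge A\iota$. We control three deviations, each with failure probability at most $\delta'/4$.

*The linear term.* For $h\in\mathcal W$, the variable $\langle q,\hat h(s)\rangle=AZ\hat h(a|s)$ is bounded in absolute value by $AH/\alpha$. Since $a$ is uniform, (1) bounds its second moment by $AH^2/\alpha^2$. By Bernstein's inequality and a union bound, its empirical mean exceeds its expectation by at most $3t$, for all $h\in\mathcal W$. By linearity, this extends to $\mathcal F$.

*The comparator.* In the same way, the empirical mean of $\langle q,\pi^\circ(s)\rangle$ is at least its expectation minus $3t$.

*The penalty.* The map $z\mapsto\|z_-\|_1$ is $\sqrt A$-Lipschitz in the Euclidean norm. On the values of $\mathcal F$ it lies in $[0,1/\alpha]$. Apply vector contraction, and note that the resulting linear supremum over $\mathcal F$ is attained at some $\hat h$. Massart's lemma and (1) then bound the Rademacher complexity of $\{s\mapsto\|f'(s)_-\|_1:f'\in\mathcal F\}$ by
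$$\frac{\sqrt{2A}}n\cdot\frac{\sqrt{2n\log|\mathcal W|}}\alpha\le\frac{2t}H .$$
Hence the expectation of $H\|f'(s)_-\|_1$ exceeds its empirical mean by at most $5t$, uniformly over $f'\in\mathcal F$.

The calls to the weak learner fail with total probability at most $\delta'/4$. Outside the four failure events, (12) and Lemma 8 give
$$\mathbb E\langle Q^\pi,g\rangle\ge\frac1n\sum_i\Phi(f(s_i);q_i)-8t\ge\mathbb E\langle Q^\pi,\pi^\circ\rangle-\frac{\epsilon'}2-11t .$$
Since $11t\le\epsilon'/2$, this proves the claim.

**The online case.** By induction on $j$, the vector $p_{i,j}$ depends only on the first $i$ examples, and $h_{i,j}$ only on the first $i-1$. So $f_i$ is determined before example $i$.

The variable $\Phi(f_i(s_i);q_i)-\langle q_i,\pi^\circ(s_i)\rangle$ is bounded in absolute value by $3AH/\alpha$. By (12), its conditional mean is at most $\mathbb E_s\langle Q^\pi,\Gamma\circ f_i-\pi^\circ\rangle$. Lemma 8 and the Azuma–Hoeffding inequality give, with probability at least $1-\delta'$,
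$$\mathbb E\langle Q^\pi,g-\pi^\circ\rangle\ge-\frac{\epsilon'}4-\frac{AH}{\alpha\sqrt n}\Big(2\sqrt w+\sqrt{18\log(1/\delta')}\Big).$$
By Cauchy–Schwarz, the last bracket is at most $\sqrt{22(w+\log(1/\delta'))}$. The choice of $n$ therefore makes the right side at least $-\epsilon'$. ∎

### C.3 Proof of Theorem 4

Each call to Algorithm 2 uses fresh episodes, so Proposition 3 applies conditionally on the past. By a union bound, with probability at least $1-\delta$, all $K$ greedy errors are at most $\beta=\mathcal E+\epsilon'$. Since $4\xi H=\epsilon'$, Theorem 2 bounds the suboptimality by
$$(1+c)MH(\mathcal E+2\epsilon')\le(1+c)MH\mathcal E+\epsilon .$$

The number of episodes is $Kn$. In the supervised case,
$$n=\tilde O\big(AM^2H^4\log(2|\mathcal W|)/(\alpha\epsilon)^2\big),$$
and in the online case $\log(2|\mathcal W|)$ is replaced by $A(1+w)$. Substituting $K$ and $M$ gives the stated bounds. Evaluating any iterate at one state takes at most $KJn$ evaluations of weak policies, which gives the claim on running time. ∎

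## Appendix D: Proof of Theorem 5

We treat both models together, with $D=1$ standing for the episodic model. The actions are $\pm1$.

**The classes.** Let $b$ be the largest power of two with $b\le\alpha^{-2}$, and let $m\ge1$ be any integer. The states will be partitioned into $d=mb$ cells. Let $\Pi=\{\pm1\}^d$ consist of the deterministic policies that are constant on each cell.

Group the cells into $m$ blocks of size $b$. Let $\mathcal W\subseteq\Pi$ contain the policies that agree, on each block, with a row of a fixed $b\times b$ Hadamard matrix or with its negative. Then $|\mathcal W|=(2b)^m$, so
$$d\ge\frac{\log|\mathcal W|}{2\alpha^2\log(2/\alpha^2)} .\tag{13}$$

Under any distribution on examples, the advantage of $h\in\Pi$ over $\mathbf u$ equals $\langle v,h\rangle$ for some $v\in\mathbb R^d$. Consider a block $v'$ of $v$. By orthogonality, its squared inner products with the Hadamard rows average to $\|v'\|_2^2$. So some signed row has inner product at least
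$$\|v'\|_2\ge\|v'\|_1/\sqrt b\ge\alpha\|v'\|_1 .$$
Summing over blocks gives $\max_{h\in\mathcal W}\langle v,h\rangle\ge\alpha\max_{h\in\Pi}\langle v,h\rangle$.

Empirical maximization over $\mathcal W$ is therefore a supervised weak learner. Exponential weights over $\mathcal W$ is an online weak learner with $w=\log|\mathcal W|$. Neither depends on the MDP.

**The MDPs.** Let $n=\lfloor dD^2/(216\epsilon^2)\rfloor$ and $J_0=10(n+1)^2$. The start states are $(i,j,l)\in[d]\times[J_0]\times[D]$, where $i$ is the cell. They give reward $0$. There are also two absorbing states, with rewards $1$ and $0$, which we place in cell $1$.

An instance is specified by $\sigma\in\{\pm1\}^d$ and indices $l_{ij}\in[D]$. From $(i,j,l)$, action $a$ leads to the rewarding absorbing state with probability
$$\tfrac12+3\epsilon\,a\,\sigma_i\,\mathbf 1\{l=l_{ij}\},$$
and to the other absorbing state otherwise. Since $\gamma H=1$, this probability equals $Q^\pi((i,j,l),a)$ for every $\pi$. The policy $\sigma\in\Pi$ is thus always greedy, and $\mathcal E=0$.

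Let $\rho$ be uniform on the states $(i,j,l_{ij})$. In the episodic model, $d^*/d_\rho^\pi\le(1+6\epsilon)/(1-6\epsilon)\le2$ for all $\pi$. In the restart model, let $\nu$ spread mass $\frac12$ uniformly over all start states and put mass $\frac14$ on each absorbing state. Then $d^*\le D\nu$.

**The information bound.** Draw $\sigma$ and the $l_{ij}$ independently and uniformly, and consider an algorithm that uses at most $n$ episodes. Its expected suboptimality is $6\epsilon$ times the probability that $\hat\pi$ plays $-\sigma_i$ at a test state drawn from $\rho$.

With probability at least $\frac{19}{20}$, no index $j$ is repeated among the episodes and the test state. On this event, the experiment can be coupled exactly with an idealized one in which $l_{ij}$ is redrawn at every use.

In the idealized experiment, the test state is uniform over the start states and independent of $\sigma$ and the data. An episode begins at a start state of cell $i$ with probability at most $1/d$. It is then rewarded with probability $\frac12(1+a\sigma_iy)$, where $y=6\epsilon/D\le\frac13$. By the chain rule, flipping $\sigma_i$ changes the law of the data by a Kullback–Leibler divergence of at most
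$$\frac nd\,y\log\frac{1+y}{1-y}\le\frac{3ny^2}d\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. So the wrong action has probability at least $\frac14$ in the idealized experiment, and at least $\frac15$ in the real one.

Some instance therefore has $\mathbb E\Delta(\hat\pi)\ge6\epsilon/5>\epsilon$. Thus more than $dD^2/(216\epsilon^2)$ episodes are necessary, and (13) completes the proof. ∎

## Appendix E: Useful Lemmas

Besides the Azuma–Hoeffding and Pinsker inequalities, we used the following standard results. The $\varsigma$'s denote independent uniform signs.

1. **Value difference** (Kakade and Langford 2002). For any policies $\pi,\pi'$,
$$V^{\pi'}-V^\pi=R^{\pi'}\big(\langle Q^\pi,\pi'\rangle-V^\pi\big).$$

2. **Online gradient descent** (Zinkevich 2003). On a closed convex set, projected descent with step $\lambda$ and gradients $z_j$ satisfies, for every $p$ in the set,
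$$\sum_j\langle z_j,p_j-p\rangle\le\frac{\|p-p_1\|_2^2}{2\lambda}+\frac\lambda2\sum_j\|z_j\|_2^2 .$$

3. **Bernstein's inequality.** Suppose $|X|\le b$ and $\mathbb EX^2\le v$. With probability at least $1-e^{-\iota}$, the mean of $n$ independent copies exceeds $\mathbb EX$ by at most $\sqrt{2v\iota/n}+4b\iota/(3n)$.

4. **Rademacher bound** (Mohri et al. 2018, Chapter 3). For a class of functions $\psi$ with values in $[0,b]$, let $\mathfrak R=\frac1n\mathbb E\sup_\psi\sum_i\varsigma_i\psi(s_i)$. With probability at least $1-e^{-\iota}$, every expectation in the class exceeds its empirical mean by at most $2\mathfrak R+b\sqrt{\iota/(2n)}$.

5. **Massart's lemma** (Mohri et al. 2018, Chapter 3). For a finite set $\mathcal V$ of vectors,
$$\mathbb E\max_{v\in\mathcal V}\langle\varsigma,v\rangle\le\max_{v\in\mathcal V}\|v\|_2\sqrt{2\log|\mathcal V|}.$$

6. **Vector contraction** (Maurer 2016). If $\psi:\mathbb R^A\to\mathbb R$ is $L_0$-Lipschitz in the Euclidean norm, then
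$$\mathbb E\sup_{f\in\mathcal F}\sum_i\varsigma_i\,\psi(f(s_i))\le\sqrt2\,L_0\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,a}\varsigma_{ia}\,f(a|s_i).$$
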